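# The Exchange Rate between Curvature and Dimension in Generative Modeling of Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent-space generators of hypergraphs draw a latent point and then include each node independently. Hyperbolic latent spaces are chosen in the belief that curvature can replace many Euclidean dimensions. The usual evidence concerns the distortion of tree metrics. It does not constrain the generated distribution, because a Euclidean generator is free to use any latent law. We determine how many dimensions curvature replaces. Consider generators on the hyperbolic plane of curvature $-K$ whose hyperlinks have mean size at most $k$ and whose embeddings lie within a radius polylogarithmic in $k$. In the worst case, reproducing such a generator in total variation takes Euclidean dimension $k^{\gamma}$, up to logarithmic factors. The exponent is $\gamma=1/2$ for $K\le 4/9$, $\gamma=2\sqrt K/(2+\sqrt K)$ for $4/9\le K\le4$, and $\gamma=1$ for $K\ge4$. It is the same for inner-product and distance decoders, and for every fixed accuracy. For $K\ge4$, two hyperbolic dimensions are essentially as hard to imitate as an arbitrary law with the same mean hyperlink size. We also find the exponent in every hyperbolic dimension.

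## 1 Introduction

A hypergraph records which groups of entities occur together, such as the diagnoses of a patient or the proteins of a complex. A generative model for such data is a probability law on the subsets of a node set, which are called hyperlinks. Latent-space generators build this law from a distribution on a low-dimensional space and a simple decoder (Wu et al., 2025; 2026).

Anonymous (2026) proposed a hyperbolic latent space, arguing that curvature supplies expressive power that would otherwise have to come from dimension. In their experiments, the hyperbolic plane competes well with Euclidean spaces of dimension up to eight. Their theoretical support is that regular trees with $N$ vertices embed almost isometrically in the hyperbolic plane, whereas bounded distortion in Euclidean space needs dimension $\Omega(\log N/\log\log N)$.

That comparison leaves the generative question open, for two reasons. First, a Euclidean generator does not have to preserve distances. If inclusion were decided by thresholding hyperbolic distances, three Euclidean dimensions would suffice, since hyperbolic disks are cut out by half-spaces in hyperboloid coordinates. Second, the Euclidean latent law is unrestricted. Even if no latent point gives the right inclusion probabilities, a mixture of wrong ones could give the right hyperlink law.

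In this work, we compare the generated laws directly. We prove matching upper and lower bounds on the Euclidean dimension needed to imitate a hyperbolic generator. The answer is a power of the mean hyperlink size, and its exponent is an explicit function of the curvature with two transitions.

### 1.1 Related work

**Generative modeling of hypergraphs.** Wu et al. (2026) introduced the logistic inner-product model for hyperlinks, and Wu et al. (2025) combined it with a learned latent law. Anonymous (2026) study the hyperbolic distance decoder. Distance models for graphs go back to Hoff et al. (2002), with hyperbolic versions due to Krioukov et al. (2010) and Li et al. (2026). Our transition at $K=4$ corresponds to temperature one in Krioukov et al. (2010), where the clustering of hyperbolic random graphs vanishes.

**Hyperbolic versus Euclidean representations.** Sarkar (2011) and Sala et al. (2018) analyze the distortion of tree embeddings. Bläsius et al. (2026) compare the dimensions needed to represent graphs by intersecting balls. Rawal & Vishwanath (2026) separate the two geometries for supervised learning under Lipschitz or rank constraints. Seshadhri et al. (2020) prove a rank lower bound for triangle-rich graphs, and Chanpuriya et al. (2020) show that a modest change of the factorization model evades it. These results concern a fixed embedding. We know of no earlier separation of hyperlink laws that holds against arbitrary Euclidean latent laws.

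**Techniques.** Our lower bound uses the reweighting lemma of Cohen et al. (2015) and the classical device of conditioning on discordant pairs (McNemar, 1947). It also uses a quantitative form of the fact that hyperbolic distance has negative type (Faraut & Harzallah, 1974), analogous to the Euclidean eigenvalue bound of Ball (1992). The upper bound combines the block decomposition behind fast multipole methods (Greengard & Rokhlin, 1987) with random orthogonal representations of graphs (Lovász et al., 1989). The bound for arbitrary sparse laws is the moment-curve construction used by Alon et al. (1985) and Chanpuriya et al. (2020).

### 1.2 Contribution and organization of the paper

We make three contributions.

1. We determine the Euclidean dimension of hyperbolic generators up to logarithmic factors, for every curvature and hyperbolic dimension and for both standard Euclidean decoders (Theorem 1).
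2. We give a general method for proving dimension lower bounds against arbitrary latent laws. An explicit quadratic test reduces the problem to low-rank approximation of a matrix, with only logarithmic losses (Proposition 2).
3. We construct a Euclidean generator of nearly optimal dimension from any hyperbolic one. Its dimension does not depend on the number of nodes or on their popularity parameters (Theorem 3).

Section 2 defines the models and states the main result. Section 3 describes the two bounds behind it, and Section 4 discusses limitations. Auxiliary statements are in Appendix A and all proofs are in Appendix B.

## 2 Generating hypergraphs from hyperbolic and Euclidean latent spaces

### 2.1 Hyperbolic space and the half-space model

Fix $d\ge2$ and $K>0$, and put
$$\beta=2/\sqrt K,\qquad h=(d-1)\sqrt K .$$
A ball of large radius $r$ in $\mathbb H_d^{-K}$ has volume of order $e^{hr}$. We identify $\mathbb H_d^{-K}$ with the set of points $x\in\mathbb R^d$ whose last coordinate $y(x)$ is positive. Write $|\cdot|$ for the Euclidean norm and $\bar z$ for the reflection of $z$ in $\{y=0\}$. The hyperbolic distance $d_K$ satisfies
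$$\cosh\big(\sqrt K\,d_K(f,z)\big)=1+\frac{|f-z|^2}{2y(f)y(z)},\qquad d_K(f,z)=\beta\log\frac{|f-z|+|f-\bar z|}{2\sqrt{y(f)y(z)}}. \tag{1}$$
In particular,
$$e^{-d_K(f,z)}\asymp\Big(1+\frac{|f-z|}{\sqrt{y(f)y(z)}}\Big)^{-\beta}. \tag{2}$$
Constants $c,C$, and those hidden in $\asymp$ and $O(\cdot)$, may change between occurrences. They depend only on $d$, $K$ and the accuracy $\varepsilon$, unless we say otherwise.

### 2.2 The Euclidean dimension of a hyperlink law

Let $\sigma(u)=1/(1+e^{-u})$. For $\theta\in\mathbb R^n$, let $\mathrm{Ber}(\theta)$ be the law of a subset of $[n]$ that contains each $i$ independently with probability $\sigma(\theta_i)$. A generator consists of node embeddings $z_i$, popularity parameters $\alpha_i\in\mathbb R$ and a latent law $P_F$. Its hyperlink law is $\int\mathrm{Ber}(\theta(f))\,P_F(df)$, with logits given as follows.

| Generator | Space of $f$ and $z_i$ | Logit $\theta_i(f)$ |
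|---|---|---|
| Hyperbolic | $\mathbb H_d^{-K}$ | $\alpha_i-d_K(f,z_i)$ |
| Euclidean inner product | $\mathbb R^q$ | $\alpha_i+\langle f,z_i\rangle$ |
| Euclidean distance | $\mathbb R^q$ | $\alpha_i-\lvert f-z_i\rvert$ |

For a hyperlink law $P$, let $\dim^{\rm ip}_\varepsilon(P)$ be the least $q$ for which some inner-product generator has a law $Q$ with $d_{\rm TV}(P,Q)<\varepsilon$. Define $\dim_\varepsilon^{\rm dist}(P)$ in the same way. We place no restriction on the Euclidean embeddings, popularity parameters or latent law.

Let $\mathcal H(k,R)$ be the class of laws of hyperbolic generators whose mean hyperlink size is at most $k$, and whose node embeddings and latent law lie in a common ball of radius $R$. The number of nodes is arbitrary.

**Theorem 1 (Exchange rate between curvature and dimension).** *Fix $d\ge2$, $K>0$ and $\varepsilon\in(0,1)$, and let*
$$\gamma=\max\Big\{\frac d{d+2},\ \min\Big\{1,\frac{2h}{2+h}\Big\}\Big\}.$$
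*There is a constant $C$ such that, for all $k\ge C$ and $R\ge C\log k$,*
$$\frac{k^\gamma}{(\log k)^C}\ \le\ \sup_{P\in\mathcal H(k,R)}\dim_\varepsilon(P)\ \le\ R^C\,k^\gamma ,$$
*where $\dim_\varepsilon$ is either $\dim_\varepsilon^{\rm ip}$ or $\dim_\varepsilon^{\rm dist}$.*

The worst-case dimension is therefore $k^{\gamma+o(1)}$ whenever $C\log k\le R\le k^{o(1)}$. This range contains the logarithmic radii familiar from hyperbolic random graphs. In the plane there are three regimes.

| Curvature parameter | $0<K\le4/9$ | $4/9\le K\le4$ | $K\ge4$ |
|---|---|---|---|
| Exponent $\gamma$ | $1/2$ | $2\sqrt K/(2+\sqrt K)$ | $1$ |

For example, two hyperbolic dimensions at curvature $-1$ are worth about $k^{2/3}$ Euclidean dimensions. The distance generator uses the same decoder as the hyperbolic one, so that comparison isolates the effect of geometry.

The next result shows that exponents above $d/(d+2)$ come from the large-scale geometry.

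**Proposition 1 (Bounded radius).** *Fix $R>0$. For every $K>0$ and both decoders, $\sup_{P\in\mathcal H(k,R)}\dim_\varepsilon(P)=k^{d/(d+2)+o(1)}$ as $k\to\infty$.*

The consistency theory of Anonymous (2026) assumes a fixed radius. In that regime the value of the curvature does not affect the exponent.

## 3 Separation and simulation

Theorem 1 combines a lower bound and an upper bound, each of which says somewhat more.

**Separation from all Euclidean generators.** Below the critical dimension, no Euclidean law has appreciable overlap with a suitable hyperbolic law.

**Theorem 2 (Separation).** *There are a constant $C=C(d,K)$ and laws $P_k\in\mathcal H(k,C\log k)$, on at most $k^2$ nodes, such that*
$$\inf_Q d_{\rm TV}(P_k,Q)\to1\qquad(k\to\infty).$$
*The infimum is over inner-product and distance generators of dimension at most $k^\gamma/(\log k)^C$.*

Here is the intuition for the middle exponent in the plane. Place $T$ clusters of nodes along a horocycle. Seen from one cluster, the logits of the others span an interval of length about $\beta\log T$, which we center at zero. With about $T^{\beta/2}$ nodes per cluster, a single hyperlink reveals all these logits. That hyperlink contains most nodes of the nearest $\sqrt T$ clusters, so its size is about $T^{(1+\beta)/2}$ when $\beta>1$. Matching the logits takes rank about $T$.

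The difficulty is to show that mixing over latent points cannot compensate for a deficient rank. The next result does this, and it involves no geometry.

**Proposition 2 (From mixtures to matrices).** *Let $\theta_1,\dots,\theta_N\in\mathbb R^n$ satisfy $\sigma'(\theta_{xi})\ge w>0$ for all $x,i$, and let $\Theta\subseteq\mathbb R^n$. Suppose there are a subspace $V\subseteq\mathbb R^n$ of dimension at most $N$, vectors $\tau_x\in\mathbb R^n$, and numbers $\rho_{xi}\in[0,1]$ and $\chi\ge1$ with the following property. For each $x$ and each $\theta'\in\Theta$, some $v\in V-\tau_x$ satisfies*
$$|v_i-\rho_{xi}\mu_i|\le\chi v_i\mu_i\quad\text{for all }i,\qquad\text{where }\mu_i=\tanh\frac{\theta'_i-\theta_{xi}}2. \tag{3}$$
*Then for every $t\ge\log(2n)$ there is a set $B\subseteq[n]$ with $|B|\le C_\chi Nt/w$ for which the following holds. Whenever*
$$w\min_{v\in V-\tau_x}\sum_{i\notin B}v_i^2\ge C_\chi t^2, \tag{4}$$
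*some randomized test accepts with probability at least $1-e^{-t}$ under $\mathrm{Ber}(\theta_x)$, and with probability at most $e^{-t}$ under $\mathrm{Ber}(\theta')$ for every $\theta'\in\Theta$. The constant $C_\chi$ depends only on $\chi$.*

The same test works for all $\theta'\in\Theta$, so it also rejects every mixture of them. Condition (3) says that the decoder becomes linear after a mild change of variable at each node.

**Simulation by a Euclidean generator.** For the converse, we split the distance matrix into blocks of small rank and assign a unit vector to each block. Blocks that could interfere strongly receive orthogonal vectors, and the others receive nearly orthogonal ones. The bound on hyperlink size limits how many blocks interfere strongly with a given one.

**Theorem 3 (Simulation).** *Let $k\ge2$. Every $P\in\mathcal H(k,R)$ satisfies*
$$\dim_\varepsilon^{\rm ip}(P)\le(2+R+\log k)^Ck^\gamma .$$
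*Moreover, every hyperlink law $P$ of mean size at most $k$, hyperbolic or not, satisfies $\dim_\varepsilon^{\rm dist}(P)-1\le\dim^{\rm ip}_\varepsilon(P)\le2\lceil2k/\varepsilon\rceil+1$.*

Thus for $h\ge2$ no upper bound on the radius is needed. In that case hyperbolic generators attain, up to logarithms, the largest dimension that any law of mean size $k$ can require.

## 4 Conclusion

Curvature replaces polynomially many Euclidean dimensions in hypergraph generation. The exponent depends on the hyperbolic dimension and on the volume growth rate $h$. It stays at $d/(d+2)$ until $h=2d/(d+4)$, then increases, and reaches its largest possible value at $h=2$.

The result has limitations. It is a worst-case statement about representation, and it does not predict the gain on a given dataset or the cost of fitting. We have not optimized the logarithmic factors. For $h<2$, the bounds match only when $R\le k^{o(1)}$, and we do not know whether larger radii can raise the exponent.

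## A Additional theoretical results

This section states the published tools that we use and two lemmas needed for the lower bound.

**Published tools.** The *coherence* of a subspace $U\subseteq\mathbb R^n$ is the largest diagonal entry of the orthogonal projection onto $U$. Equivalently, it is the least $\lambda$ such that $u_i^2\le\lambda|u|^2$ for all $u\in U$ and all $i$. Besides the scalar Hoeffding and Chernoff bounds, we use three results.

- *Reweighting* (Cohen et al., 2015, Lemma 1). For every subspace $V\subseteq\mathbb R^n$ and $\lambda>0$, there is $\omega\in[0,1]^n$, with at most $\dim(V)/\lambda$ entries different from $1$, such that $\{(\omega_iv_i)_i:v\in V\}$ has coherence at most $\lambda$.
- *Matrix Chernoff* (Tropp, 2012). Consider independent positive semidefinite $r\times r$ matrices of norm at most $\lambda$ whose sum has expectation $I$. The sum dominates $I/2$ with probability at least $1-re^{-1/(8\lambda)}$.
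- *Hanson–Wright* (Rudelson & Vershynin, 2013). Let $\zeta$ have independent centered entries bounded by $2$, and let $G$ have zero diagonal. Then $\Pr(|\zeta^\top G\zeta|\ge u)\le2\exp(-c\min\{u^2/\|G\|_F^2,\ u/\|G\|_F\})$ for an absolute constant $c$.

**Testing random signs.** The following lemma is the core of Proposition 2.

**Lemma A.1 (A quadratic test).** *Let $\chi\ge1$ and $t\ge\log(2n)$. Put $\lambda=c_\chi/t$ and $\Delta=C_\chi t$, with $c_\chi$ sufficiently small and $C_\chi$ sufficiently large. Let $U\subseteq\mathbb R^n$ have coherence at most $\lambda$, let $g\in\mathbb R^n$ be a unit vector, and let $s\in[0,1]^n$. There is a test on vectors $\xi\in\{\pm1\}^n$ with independent entries and mean $\mu$ that accepts*

1. *with probability at least $1-e^{-t}/2$ if $\mu=0$;*
2. *with probability at most $e^{-t}$ if some $v\in U$ satisfies $\langle v,g\rangle\ge\Delta$ and $|v_i-s_i\mu_i|\le\chi v_i\mu_i$ for all $i$.*

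**A grid along a horosphere.** Fix a sufficiently small constant $c_0\in(0,1/2]$. For positive integers $T$ and $m$, define the *patches*
$$\mathcal X_a=(a,1)+\tfrac{c_0}m\{0,\dots,m-1\}^d,\qquad a\in\{0,\dots,T-1\}^{d-1}.$$
Their union $\mathcal X$ has $N=T^{d-1}m^d$ points, which we call *sites*. Write $D_{xx'}=d_K(x,x')$ and $D_S=(D_{xx'})_{x,x'\in S}$.

**Lemma A.2 (Geometry of the grid).**

1. *For every $S\subseteq\mathcal X$, every matrix of rank at most $r$ is at squared Frobenius distance at least $c(|S|-r-2)/m^2$ from $D_S$.*
2. *For $t\ge\log(2T)$, the matrix with entries $D_{xx'}^2$ is entrywise within $e^{-2t}$ of a matrix of rank at most $CT^{d-1}t^d$.*
3. *For every $\eta\in(0,1)$ there is $\varepsilon_1>0$ such that the following holds for all large $m$. If $S$ lies in one patch and $|S|\ge\eta m^d$, then no map from $S$ to a Euclidean space preserves all distances within additive error $\varepsilon_1$.*

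## B Proofs of theoretical results

We first prove the two lemmas and Proposition 2. We then prove the separation and simulation theorems and deduce the results of Section 2.

### B.1 Proof of Lemma A.1

*Proof.* Let $\Pi$ be the orthogonal projection onto $U$, so that $\sum_i\Pi_{ij}^2=\Pi_{jj}\le\lambda$. The nonnegative matrix $(\Pi_{ij}^2/(2\lambda))$ has column sums at most $1/2$. A Neumann series therefore gives $b\ge0$ with
$$b_i^2=64\chi^2g_i^2+\frac1{2\lambda}\sum_j\Pi_{ij}^2b_j^2 .$$
It follows that
$$|b|^2\le128\chi^2,\qquad |g_i|\le\frac{b_i}{8\chi},\qquad\sum_j\Pi_{ij}^2b_j^2\le2\lambda b_i^2. \tag{5}$$

**The test.** Put $G_{ij}=s_i\Pi_{ij}b_j\mathbf 1_{i\ne j}$ and
$$Z_i=\sum_j\Pi_{ij}b_j\xi_j,\qquad Z'_i=\sum_j\Pi_{ij}s_j\xi_j,\qquad W=\sum_is_ig_i\xi_i+\xi^\top G\xi .$$
Accept if $W\le\Delta/2$ and, for every $i$, both $|Z_i|\le b_i/(8\chi)$ and $|Z_i'|\le1$.

By (5) and Hoeffding's inequality, each of the events $|Z_i-\mathbb EZ_i|>b_i/(8\chi)$ and $|Z'_i-\mathbb EZ'_i|>1$ has probability at most $2e^{-1/(256\chi^2\lambda)}$. For small $c_\chi$, their union has probability at most $e^{-t}/4$.

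Call $\mu$ *regular* if $|\mathbb EZ_i|\le b_i/(4\chi)$ and $|\mathbb EZ'_i|\le2$ for all $i$. If $\mu$ is not regular, the test accepts with probability at most $e^{-t}/4$.

**Fluctuations.** Let $\mu$ be regular and put $\zeta=\xi-\mu$. Then
$$W-\mathbb EW=\big\langle\zeta,\ (s_ig_i)_i+G\mu+G^\top\mu\big\rangle+\zeta^\top G\zeta .$$
Regularity gives $|(G\mu)_i|\le2b_i$ and $|(G^\top\mu)_i|\le3b_i$. Also $\|G\|_F\le|b|$. By (5), Hoeffding and Hanson–Wright, we have $\Pr(|W-\mathbb EW|\ge\Delta/2)\le e^{-t}/4$ for large $C_\chi$. The mean $\mu=0$ is regular and has $\mathbb EW=0$, which proves the first claim.

**The mean under an alternative.** It remains to show that $\mathbb EW\ge\Delta$ when $\mu$ is regular and $v$ is as in the second claim. The hypothesis on $v$ forces $v_i\mu_i\ge0$.

Put $a_i=g_i+\mathbb EZ_i$, so that $|a_i|\le b_i/(2\chi)$. Since $\Pi v=v$, we have $\langle v,a\rangle=\langle v,g\rangle+\sum_ib_iv_i\mu_i$. Hence
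$$\sum_is_i\mu_ia_i\ \ge\ \langle v,a\rangle-\chi\sum_i|a_i|v_i\mu_i\ \ge\ \Delta+\frac12\sum_ib_iv_i\mu_i .$$
The hypothesis also gives $s_i\mu_i^2\le(1+\chi)v_i\mu_i$. For small $c_\chi$ we have $\lambda(1+\chi)\le1/2$, and therefore
$$\mathbb EW=\sum_is_i\mu_ia_i-\sum_i\Pi_{ii}b_is_i\mu_i^2\ge\Delta.\qquad\square$$

### B.2 Proof of Lemma A.2

*Proof.* **Part 1.** Let $X=X_{xx'}=\cosh(\sqrt KD_{xx'})$. The expansion of $\operatorname{arcosh}$ at infinity, valid for $X\ge1$, reads
$$-\sqrt KD_{xx'}=-\log(2X)+\sum_{j\ge1}a_jX^{-2j},\qquad a_j=\frac1{2j\,4^j}\binom{2j}j\asymp j^{-3/2}.$$
If $u,u'$ are the Klein coordinates of $x,x'$, then
$$X=\frac{1-\langle u,u'\rangle}{\sqrt{(1-|u|^2)(1-|u'|^2)}} .$$
Expanding in powers of $\langle u,u'\rangle$ shows that each matrix $(X_{xx'}^{-2j})$ is positive semidefinite. It also shows that $(-\log 2X_{xx'})$ is positive semidefinite up to a matrix of rank at most two.

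All sites have heights in $[1,2]$, so $X\ge1+|x-x'|^2/8$. For $j\ge d$, the binomial theorem gives $X^{-2j}\le C(j|x-x'|^2)^{-d-1}$. Distinct sites are at least $c_0/m$ apart, and hence
$$\sum_{x'\ne x}X_{xx'}^{-2j}\le C(m^2/j)^{d+1}.$$
For $j\ge Cm^2$ this is at most $1/2$, so $(X_{xx'}^{-2j})\succeq I/2$. Since $\sum_{j\ge Cm^2}a_j\ge c/m$, the matrix $-D_S$ differs by rank at most two from a matrix that dominates $(c/m)I$. The Eckart–Young theorem gives the claim.

**Part 2.** Fix a site $z$ and a patch $\mathcal X_a$. Consider
$$X(f)=1+\frac{\sum_l(f_l-z_l)^2}{2y(f)y(z)}$$
on the complex polydisc of radius $4c_0$ about $(a,1)$. For small $c_0$, it differs from its value $X_0\ge1$ at the center by at most $X_0/2$.

The function $\operatorname{arcosh}^2$ extends holomorphically to $\mathbb C\setminus(-\infty,-1]$, with modulus $O(\log^2(2+|X|))$. So $d_K(f,z)^2$ is holomorphic and $O(t^2)$ on the polydisc. By Cauchy's estimates, its Taylor polynomial of degree $Ct$ is accurate to $e^{-2t}$ on the patch. The rows belonging to one patch are thus approximated in rank $Ct^d$. Summing over patches gives the claim.

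**Part 3.** Horizontal translations are isometries, so we may take $a=0$. Some vertical line contains at least $\eta m$ points of $S$. For large $m$, three of them are at least $c\eta$ apart from each other. If $c$ is small, fewer than $\eta m^d$ sites lie within $c\eta$ of this line, so $S$ has a fourth point at distance at least $c\eta$ from it.

The quadruples in the cube $(0,1)+[0,c_0]^d$ with these properties form a compact set. None of them is isometric to a Euclidean quadruple. Indeed, vertical lines are geodesics. In a nondegenerate hyperbolic triangle, the distance from a vertex to an interior point of the opposite side is strictly smaller than in the Euclidean triangle with the same side lengths.

Euclidean quadruples can be placed in $\mathbb R^3$, so their distance matrices form a closed set. The two sets of distance matrices are therefore a positive distance apart. $\square$

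### B.3 Proof of Proposition 2

*Proof.* Take $\lambda$ and $\Delta$ from Lemma A.1. Apply the reweighting lemma, with coherence $\lambda w/2$, to the span of $V$ and $\tau_1,\dots,\tau_N$. Let $\omega$ be the weights and $U^+$ the reweighted space. The set $B=\{i:\omega_i\ne1\}$ has size at most $4N/(\lambda w)$.

Fix $x$ satisfying (4), and let $Y\in\{0,1\}^n$ be the observed hyperlink. Draw an independent $Y'\sim\mathrm{Ber}(\theta_x)$. Form a set $I$ by keeping each $i$ with $Y_i\ne Y'_i$ independently with probability $w/(2\sigma'(\theta_{xi}))$. If $Y\sim\mathrm{Ber}(\theta')$, then conditionally on $I$ the signs $\xi_i=Y_i-Y_i'$, $i\in I$, are independent with the means $\mu_i$ in (3).

Call $I$ *good* if $\sum_{i\in I}u_i^2\ge\frac w2|u|^2$ for all $u\in U^+$. Under $\mathrm{Ber}(\theta_x)$, each index belongs to $I$ independently with probability $w$. By the matrix Chernoff bound, $I$ is then good except with probability $ne^{-1/(4\lambda)}\le e^{-t}/2$.

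The test rejects if $I$ is not good. If $I$ is good, the restriction $U$ of $U^+$ to $I$ has coherence at most $\lambda$. By (4), with $C_\chi$ enlarged, the affine subspace
$$\{(\omega_iv_i)_{i\in I}:v\in V-\tau_x\}\subseteq U$$
is at distance at least $\Delta$ from the origin. Let $g$ be the direction of its point nearest the origin. Every point of the affine subspace has inner product at least $\Delta$ with $g$.

Run the test of Lemma A.1 on $\xi$ with $s_i=\omega_i\rho_{xi}$. Under $\mathrm{Ber}(\theta_x)$, the total rejection probability is at most $e^{-t}$. For $\theta'\in\Theta$, multiplying (3) by $\omega_i$ verifies the second hypothesis of the lemma. The acceptance probability is then at most $e^{-t}$ conditionally on every $I$. $\square$

### B.4 Proof of Theorem 2

*Proof.* **Construction.** Put $t=3\log k$. At each site $x\in\mathcal X$ place a cluster of $M=\lceil m^2t^5T^{\beta/2}\rceil$ nodes. Give every node the popularity $\alpha=\frac\beta2\log T$, and let $P_F$ be uniform on $\mathcal X$. The resulting law is
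$$P_k=\frac1N\sum_x\mathrm{Ber}(\theta_x),\qquad\theta_{xi}=\alpha-D_{xz_i}.$$
By (2), $\bar D:=\max D_{xx'}\le2\alpha+C$. Hence $\sigma'(\theta_{xi})\ge w:=cT^{-\beta/2}$, and
$$Mw\ge cm^2t^5. \tag{6}$$
For $T\le k$, (2) bounds the mean hyperlink size by
$$CMm^d\sum_{r=1}^Tr^{d-2}\min\{1,T^{\beta/2}r^{-\beta}\}\le Cm^{d+2}t^6\max\{T^{(d-1+\beta)/2},\,T^{d-1}\}. \tag{7}$$
The maximum equals $(T^{d-1})^{1/\gamma_1}$, where $\gamma_1=\min\{1,2h/(2+h)\}$. We choose the parameters as follows.

- If $\gamma=d/(d+2)$, take $T=1$ and $m=\lfloor(k/t^7)^{1/(d+2)}\rfloor$.
- Otherwise $\gamma=\gamma_1$. Take $m=\lceil t^2\rceil$ and $T=\lfloor(k/t^{2d+11})^{\gamma/(d-1)}\rfloor$.

In both cases, for large $k$, the bound (7) is at most $k$. We also have $m\ge t^2$, $M\le k$, $\bar D\le Ct$ and $k^\gamma/t^C\le N\le k$.

Fix a Euclidean generator $Q$ of dimension $q\le N/t$, with parameters $z_i',\alpha_i'$ and logits $\theta'(f)$. Call a site $x$ *exposed* if some test accepts with probability at least $1-e^{-t}$ under $\mathrm{Ber}(\theta_x)$, and with probability at most $e^{-t}$ under every $\mathrm{Ber}(\theta'(f))$. Running all these tests and accepting when one of them accepts gives
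$$d_{\rm TV}(P_k,Q)\ge(1-e^{-t})\frac{\#\{\text{exposed sites}\}}N-Ne^{-t}.$$
It suffices to show, for each fixed $\eta\in(0,1)$, that at most $\eta N+o(N)$ sites are unexposed, uniformly in $Q$.

**Three kinds of site.** For a distance generator, put $A_i=\alpha_i'-\alpha$ and fix a small $\varepsilon_0=\varepsilon_0(\eta,d,K)\le1$. In each cluster, at least $M/3$ nodes satisfy the same one of the conditions
$$A_i<-\varepsilon_0,\qquad|A_i|\le\varepsilon_0,\qquad A_i>\varepsilon_0 .$$
Choose such a set $G_x$ of nodes, and call $x$ *low*, *level* or *high* accordingly. For an inner-product generator, call every site high and let $G_x$ be its whole cluster.

**High sites.** In this step constants may depend on $\varepsilon_0$. We apply Proposition 2 to the nodes in $\mathcal J=\bigcup_{x\text{ high}}G_x$, with $\Theta$ the set of Euclidean logit vectors restricted to $\mathcal J$. Write $u=\theta_i'(f)-\theta_{xi}$ and recall that $|\coth(u/2)-2/u|\le1$.

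For an inner-product generator, let $V$ be the span of $\Theta$, which has dimension at most $q+1$. Take $\tau_x=\theta_x/2$ and $\rho_{xi}=1$. Then $v_i=u/2$ satisfies (3) with $\chi=1$.

For a distance generator, put $r_{xi}=A_i+D_{xz_i}\ge\varepsilon_0$ and $r=|f-z_i'|$, so that $u=r_{xi}-r$. Let $V$ be the span of the vectors $\big(|f-z_i'|^2/(A_i+\bar D)\big)_{i\in\mathcal J}$, which has dimension at most $q+2$. Take
$$\tau_{xi}=-\frac{r_{xi}^2}{4(A_i+\bar D)},\qquad\rho_{xi}=\frac{r_{xi}}{A_i+\bar D},\qquad v_i=\frac{r_{xi}^2-r^2}{4(A_i+\bar D)} .$$
Then $v_i$ has the sign of $u$. For $u\neq0$ we have $\rho_{xi}/v_i=2/u+2/(r_{xi}+r)$, so $|1/\mu_i-\rho_{xi}/v_i|\le1+2/\varepsilon_0$. This is (3) with $\chi=1+2/\varepsilon_0$.

Let $B$ be the set given by Proposition 2. By (6), only $o(N)$ high sites have $|G_x\setminus B|<M/6$. Let $S$ consist of the remaining high sites that are unexposed. Condition (4) fails for each $x\in S$, so there is $\ell_x\in V$ with
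$$\sum_{i\in\mathcal J\setminus B}(\ell_{xi}-\tau_{xi})^2\le Ct^2/w .$$
For each $x'\in S$, choose the node $i(x')\in G_{x'}\setminus B$ that minimizes $\sum_{x\in S}(\ell_{xi}-\tau_{xi})^2$. The matrix $(\tau_{x,i(x')})_{x,x'\in S}$ is then within squared Frobenius distance
$$\frac{C|S|t^2}{Mw}\le\frac{C|S|}{m^2t^3}$$
of a matrix of rank at most $q+2$.

With $i=i(x')$, the two decoders give, respectively,
$$D_{xx'}=\alpha-2\tau_{xi}\qquad\text{and}\qquad D_{xx'}=-\frac{2(A_i+\bar D)}{A_i}\tau_{xi}-\frac{A_i}2-\frac{D_{xx'}^2}{2A_i}.$$
The factor multiplying $\tau_{xi}$ depends only on the column and is $O(t)$. By part 2 of Lemma A.2, $D_S$ is therefore within squared Frobenius distance $C|S|/(m^2t)$ of a matrix of rank at most
$$q+3+CT^{d-1}t^d=o(N).$$
Part 1 of Lemma A.2 now gives $|S|=o(N)$. This finishes the proof for inner-product generators.

**Low and level sites.** For such a site $x$, consider the following test. For each $x'$ in the patch of $x$, count the nodes of $G_{x'}$ that are absent from the hyperlink. Accept if every count is within a factor $e^{\varepsilon_0/10}$ of its mean under $\mathrm{Ber}(\theta_x)$.

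These means are at least $Mw/3\ge ct^5$. By Chernoff's bound, for large $k$ the test exposes $x$ unless some Euclidean point $f_x$ reproduces all the means within a factor $e^{\varepsilon_0/5}$. Put $\varphi(r)=\sigma(r-\alpha)/\sigma(-\alpha)$. For unexposed $x$ and every $x'$ in its patch, we thus have
$$\Big|\log\operatorname*{avg}_{i\in G_{x'}}\varphi\big(|f_x-z'_i|-A_i\big)-\log\varphi(D_{xx'})\Big|\le\varepsilon_0/5. \tag{8}$$
The function $\log\varphi$ vanishes at $0$ and is concave, with derivative $\sigma(\alpha-r)\in[\sigma(-r),1]$. In particular, $\varphi$ is increasing and is submultiplicative on $[0,\infty)$.

If $x$ is low, take $x'=x$ in (8). The average is at least $\varphi(\varepsilon_0)\ge e^{\varepsilon_0/4}$, which is a contradiction. So every low site is exposed.

Now let $x,x'$ be unexposed level sites in one patch. Put $\varrho=|f_x-f_{x'}|$, and put $r_i=|f_{x'}-z_i'|$ for $i\in G_{x'}$. Applying (8) to the pair $(x',x')$ gives $\operatorname{avg}\varphi(r_i)\le e^{2\varepsilon_0}$. The triangle inequality gives
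$$\varphi(\varrho)/\varphi(r_i)\le\varphi(|f_x-z_i'|)\le\varphi(\varrho)\varphi(r_i).$$
Average over $G_{x'}$, use Jensen's inequality on the left, and compare with (8). This yields $|\log\varphi(\varrho)-\log\varphi(D_{xx'})|\le4\varepsilon_0$.

Distances within a patch are bounded. The lower bound on $(\log\varphi)'$ therefore gives $|\varrho-D_{xx'}|\le C\varepsilon_0$ for small $\varepsilon_0$, with $C=C(d,K)$. Choose $\varepsilon_0$ so that $C\varepsilon_0\le\varepsilon_1$. By part 3 of Lemma A.2, applied to $x\mapsto f_x$, each patch has fewer than $\eta m^d$ unexposed level sites. In total at most $\eta N+o(N)$ sites are unexposed. $\square$

### B.5 Proof of Theorem 3

*Proof.* **Arbitrary laws.** Let $k'=\lceil2k/\varepsilon\rceil$, $z_i=(1,i,\dots,i^{2k'})$ and $\alpha_i=0$. For a hyperlink $e$ of size at most $k'$, let $f_e$ be the coefficient vector of the polynomial $u\mapsto\Lambda\big(\frac12-\prod_{j\in e}(u-j)^2\big)$. As $\Lambda\to\infty$, the decoded law at $f_e$ tends to the point mass at $e$. Larger hyperlinks have probability at most $\varepsilon/2$, so $\dim_\varepsilon^{\rm ip}(P)\le2k'+1$.

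Given an inner-product generator, rescale it and add one coordinate so that all the $z_i$ are unit vectors. Then
$$\alpha_i+\Lambda-|f-\Lambda z_i|\to\alpha_i+\langle f,z_i\rangle\qquad(\Lambda\to\infty).$$
Dominated convergence gives $\dim_\varepsilon^{\rm dist}(P)\le\dim_\varepsilon^{\rm ip}(P)+1$.

**Setup.** It remains to treat $P\in\mathcal H(k,R)$ with $\eta:=h/2=(d-1)/\beta<1$. Put $L=2+R+\log k$, and write $a\lesssim b$ for $a\le L^Cb$. Center the ball at $(0,1)$, so that its points have norm at most $e^{CL}$ and height at least $e^{-CL}$.

Write $p_i(f)=\sigma(\theta_i(f))$. Let $\mathcal F$ be the set of points of the ball with $\sum_ip_i(f)\le2k/\varepsilon$. By Markov's inequality, $P_F(\mathcal F)\ge1-\varepsilon/2$.

For scalar logits, let $H(\theta,\theta')$ be the Euclidean distance between $(\sqrt{\sigma(\theta)},\sqrt{\sigma(-\theta)})$ and the corresponding point for $\theta'$. The standard Hellinger bound for product laws is $d_{\rm TV}^2\le\sum_iH^2(\theta_i,\theta_i')$. The curve defining $H$ has speed $\frac12\sqrt{\sigma'}$, and $|(\log\sigma')'|\le1$. Also $H^2(\theta,\theta')\le2|\sigma(\theta)-\sigma(\theta')|$. Hence
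$$H^2(\theta,\theta+u)\le\sigma'(\theta)u^2e^{|u|}\quad(u\in\mathbb R),\qquad H^2(\theta,\theta+u)\le2e^{-\theta}\quad(u\ge0). \tag{9}$$
The *cost* at $f\in\mathcal F$ of a change of logits is the sum of $H^2$ over the affected nodes.

Fix $\varepsilon_*=e^{-C_0L}$ with $C_0$ a large constant. A node with $\alpha_i\ge2C_0L$ has logit at least $C_0L$ throughout the ball, so there are at most $4k/\varepsilon$ such nodes. We give them the constant logit $\alpha_i$, at cost $O(k\varepsilon_*)$. We divide the other nodes into $O(L)$ *popularity classes*, namely $\alpha_i<0$ and $\alpha_i\in[j,j+1)$ for integers $j\ge0$.

**Step 1: blocks of small rank.** Fix a large integer $J=J(d)$. The *scale* of a pair $f\ne z$ is the largest $s\in2^{\mathbb Z}$ for which the *offset* $\lfloor z/s\rfloor-\lfloor f/s\rfloor\in\mathbb Z^d$ has sup norm at least $J$. This norm is then less than $2J$, so $|f-z|\asymp s$. All pairs in the same two dyadic cubes of side $s$ have the same scale.

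Pairs $(f,z_i)$ that coincide, or whose scale is below $e^{-CL}$ for a suitable $C$, have distance at most $\varepsilon_*$. Every other pair $(f,i)$ with $f\in\mathcal F$ receives a *type*, which records

- the scale $s$ and the offset;
- the dyadic intervals $[y,2y)\ni y(f)$ and $[b,2b)\ni y(z_i)$;
- the popularity class of $i$.

There are $\mathcal T\lesssim1$ types. The pairs of one type with $\lfloor f/s\rfloor=A$ form a product set $\mathcal R_A\times\mathcal C_A$, which we call a *block* if it is nonempty. Different blocks of one type have disjoint sets $\mathcal R_A$ and disjoint sets $\mathcal C_A$.

For a given type, put $\lambda=s/\sqrt{yb}$ and $\delta=\min\{1,\lambda\}$. The two heights in a pair differ by $O(s)$, and $\min\{y,b\}\le s/\delta$. Hence $y,b\le Cs/\delta$. If $\delta<1$, then $y\asymp b\asymp s/\delta$ and $d_K=O(\delta)$ on every block.

We claim that each block has maps $U_A,V_A$ into $\mathbb R^r$, with $r\lesssim1$, such that on the block
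$$|U_A(f)|\lesssim1,\qquad|V_A(i)|\lesssim\delta,\qquad|d_K(f,z_i)-\langle U_A(f),V_A(i)\rangle|\le\varepsilon_*. \tag{10}$$
To see this, fix a pair $(f_0,z_0)$ from the block and let
$$g(f,z)=\log\frac{|f-z|+|f-\bar z|}{|f_0-z_0|+|f_0-\bar z_0|}.$$
For large $J$, both norms in the numerator extend holomorphically to the polydisc of radius $4s$ about $(f_0,z_0)$, and they vary there by $O(s)$. Since $|f_0-\bar z_0|\ge\max\{(J-1)s,\sqrt{yb}\}$, the function $g$ is holomorphic and $O(\delta)$ on the polydisc.

The variables $(f-f_0)/s$ and $(z-z_0)/s$ lie in $[-1,1]^d$ on the block. In these variables, the Taylor coefficients of $g$ of degree $j$ are $O(\delta4^{-j})$. Truncating at degree $CL$ approximates $\beta g$ within $\varepsilon_*$. By (1), the difference $d_K-\beta g$ is the sum of the constant $d_K(f_0,z_0)=O(L\delta)$ and the terms $-\frac\beta2\log\frac{y(f)}{y(f_0)}$ and $-\frac\beta2\log\frac{y(z)}{y(z_0)}$, both of which are $O(\delta)$. This proves (10).

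**Step 2: counting the blocks that interfere.** Fix a type. Put $\omega=\max\{1,e^j(1+\lambda)^{-\beta}\}$ if its popularity class is $[j,j+1)$, and $\omega=1$ for the negative class. Give node $i$ the *mass*
$$\pi_i=e^{\alpha_i}(1+\lambda)^{-\beta}/\omega .$$
Then $\pi_i\le e$ always, and $\pi_i\ge1$ if $\omega>1$. The mass of a block is $\pi(A)=\sum_{i\in\mathcal C_A}\pi_i$.

Let $f\in\mathcal R_A$, $i\in\mathcal C_{A'}$ and $u=\|A-A'\|_\infty$. We have $|f-z_i|\le Cs(1+u)$, with a matching lower bound if $u=0$ or $u\ge8J$. By (2),
$$e^{\theta_i(f)}\ge\frac{c\,\pi_i\omega}{(1+\delta u)^\beta}\ \text{ always},\qquad e^{\theta_i(f)}\le\frac{C\pi_i\omega}{(1+\delta u)^\beta}\ \text{ if }u=0\text{ or }u\ge8J. \tag{11}$$

Put $\zeta=c_1\varepsilon^2/\mathcal T$ with $c_1$ small. *Discard* a block if $\delta^2\pi(A)\le\zeta\omega$, unless $\delta=\omega=1$. On a discarded block we replace $\theta_i(f)$ by $\alpha_i$. This costs $O(\zeta)$, by (9) and (11):

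- If $\delta<1$, the logit changes by $O(\delta)$ and $\sigma'(\theta_i(f))\le C\pi_i/\omega$.
- If $\delta=1<\omega$, the logit increases and $e^{-\theta_i(f)}\le C\pi_i/\omega$.

In both cases $\sigma'(\alpha_i)\le Cp_i(f)$.

Group the blocks into *cells* by partitioning the first $d-1$ coordinates of $A$ into cubes of side $u_0=\lceil\omega^{1/\beta}/\delta\rceil$. The last coordinate of $A$ lies in $[0,C/\delta]$. So a cell contains at most $C\delta^{-d}\omega^\eta$ blocks, and any two of them have $u\le Cu_0$.

Choose any $f\in\mathcal R_A$ for a block $A$ of the cell. By (11), $p_i(f)\ge c\pi_i$ for every node of every block in that cell. Since $f\in\mathcal F$, **each cell has mass at most $Ck$**. A cell therefore contains at most $C\nu/\zeta$ retained blocks, where
$$\nu=\min\{\delta^{-d}\omega^\eta,\ k\delta^2/\omega\}.$$

Put $\rho=(k\delta^2/\nu)^{1/\beta}\ge1$. Call two retained blocks *neighbors* if the indices of their cells differ by at most $10J\rho$ in sup norm, and call them *remote* otherwise. Define
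$$\Gamma=\nu\rho^{d-1}=k\delta^2\rho^{d-1-\beta}=\nu^{1-\eta}(k\delta^2)^\eta .$$
By (11), a cell at index distance $j>10J\rho$ from the cell of $A$ contributes at most $Ckj^{-\beta}$ to $\sum_ip_i(f)$, for $f\in\mathcal R_A$. There are $O(j^{d-2})$ such cells, and $\beta>d-1$. For every retained block $A$ and every $f\in\mathcal R_A$ we conclude that
$$\#\{\text{neighbors of }A\}\lesssim\Gamma,\qquad\delta^2\sum_{A'\text{ remote from }A}\ \sum_{i\in\mathcal C_{A'}}p_i(f)\le C\Gamma. \tag{12}$$

We next show that $\Gamma\le k^\gamma$. Put $\delta_0=k^{-1/(d+2)}$. If $\delta\le\delta_0$, then $\Gamma\le k\delta^2\le k^{d/(d+2)}$. Otherwise, bound $\nu$ by the geometric mean of its two defining terms, with weights $1/(1+\eta)$ and $\eta/(1+\eta)$. The factor $\omega$ cancels, leaving
$$\Gamma\le(\delta^{-d})^{\frac{1-\eta}{1+\eta}}\,(k\delta^2)^{\frac{2\eta}{1+\eta}} .$$
The right side is monotone in $\delta$. It equals $k^{d/(d+2)}$ at $\delta=\delta_0$ and $k^{2h/(2+h)}$ at $\delta=1$. Hence $\Gamma\le k^\gamma$.

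**Step 3: sharing coordinates.** Let $q_0=\lceil L^{C_1}k^\gamma\rceil$ with $C_1$ large, so that $q_0$ exceeds the number of neighbors of every block. Independently for each type, process the retained blocks in any order. Choose $e_A$ uniformly among the unit vectors of $\mathbb R^{2q_0}$ that are orthogonal to the vectors of the earlier neighbors of $A$.

Distinct neighbors receive orthogonal vectors. Each $e_A$ is conditionally uniform on the sphere of a subspace of dimension at least $q_0$. So for remote blocks,
$$\mathbb E\exp(u\langle e_A,e_{A'}\rangle)\le\exp\big(u^2/(2q_0)\big)\qquad(u\in\mathbb R).$$

Define $\Phi(f)$ and $\Psi_i$ as direct sums over types. The component of $\Phi(f)$ is $e_A\otimes U_A(f)$ if $f\in\mathcal R_A$ for a retained block $A$ of that type, and is zero otherwise. The component of $\Psi_i$ is $e_A\otimes V_A(i)$ if $i\in\mathcal C_A$ for a retained block $A$, and is zero otherwise. The total dimension is $2q_0r\mathcal T\lesssim k^\gamma$. Set
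$$\hat\theta_i(f)=\alpha_i-\langle\Phi(f),\Psi_i\rangle=\theta_i^\circ(f)-\Xi_i(f).$$
Here $\theta_i^\circ(f)=\alpha_i-\langle U_A(f),V_A(i)\rangle$ if $(f,i)$ lies in a retained block $A$, and $\theta_i^\circ(f)=\alpha_i$ otherwise. The remainder $\Xi_i(f)$ collects the terms from pairs of remote blocks, of which there is at most one per type.

By Steps 1 and 2, replacing $\theta$ by $\theta^\circ$ costs at most $Ck\varepsilon_*+C\mathcal T\zeta$. Moreover, $\sigma'(\theta_i^\circ(f))\le Cp_i(f)$.

The terms of $\Xi_i(f)$ are independent. By (10) and (12), $\Xi_i(f)$ is sub-Gaussian with a variance proxy $v_i(f)$ satisfying
$$v_i(f)\lesssim1/q_0,\qquad\sum_ip_i(f)v_i(f)\lesssim k^\gamma/q_0 .$$
The powers of $L$ hidden here do not depend on $C_1$. For large $C_1$ we have $v_i(f)\le1$, and so $\mathbb E\,\Xi_i^2e^{|\Xi_i|}\le Cv_i(f)$. By (9) and the triangle inequality for $H$, every $f\in\mathcal F$ satisfies
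$$\mathbb E\sum_iH^2(\theta_i(f),\hat\theta_i(f))\le Ck\varepsilon_*+C\mathcal T\zeta+L^Ck^\gamma/q_0 .$$
Choosing $C_0$, $c_1$ and $C_1$ in this order makes the right side less than $\varepsilon^2/4$. Some realization of the random vectors therefore has
$$\int_{\mathcal F}d_{\rm TV}\big(\mathrm{Ber}(\theta(f)),\mathrm{Ber}(\hat\theta(f))\big)\,P_F(df)<\varepsilon/2 .$$
Take the inner-product generator with embeddings $-\Psi_i$, popularity parameters $\alpha_i$, and the image of $P_F$ under $\Phi$ as its latent law. It is at distance less than $\varepsilon$ from $P$. $\square$

### B.6 Proofs of Theorem 1 and Proposition 1

*Proof.* Theorem 1 follows directly from Theorems 2 and 3.

For Proposition 1, allow constants to depend on $R$. The lower bound is the construction of Appendix B.4 with $T=1$, which works for every $K$. We take $c_0$ small enough that the single patch lies in a ball of radius $R$.

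For the upper bound, note that Steps 1 and 3 of Appendix B.5 do not use $h<2$. With $R$ fixed, all heights are of order one. So $\delta\asymp s$, and each type has $O(\delta^{-d})$ blocks. Retain every block. Declare all blocks of a type to be neighbors if $\delta\ge\delta_0$, and declare distinct blocks remote otherwise. Then (12) holds with $\Gamma=k^{d/(d+2)}$, and Step 3 gives dimension at most $(\log k)^Ck^{d/(d+2)}$ for large $k$. $\square$
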